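# Undetermined Scenarios in Wasserstein Distributionally Robust Optimization on Grids: Sharp Bounds and a Lattice Limit Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A scenario of a Distributionally Robust Optimization (DRO) problem is effective if forbidding it changes the optimal value. For Wasserstein ambiguity sets, Zhou and Bayraksan gave cheap sufficient conditions that classified nearly every scenario in their experiments. We ask how far one can go with tests that, like theirs, see the costs only at an optimal solution.

We first identify the strongest such test. We then study uniformly weighted grids of vanishing mesh in a polytope of dimension at least two, with Euclidean transportation costs and convex piecewise affine costs with fixed slopes. We assume that the optimal solutions converge and that the limiting dual multiplier is unique and positive. If this multiplier is not the norm of a slope, the known conditions miss a vanishing fraction of the scenarios. If it is, then under nondegeneracy assumptions the outcome depends on Diophantine approximation of that slope. For almost every direction of the slope, a constant fraction of the scenarios escapes every cost-based test on infinitely many grids, and the fraction of effective scenarios does not converge. We find the exact upper and lower limits of both fractions. For almost every linear cost and all small radii, the unclassifiable fraction has upper limit one and, under logarithmic averaging, a limit law described by a random lattice.

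**Keywords:** Distributionally robust optimization, Wasserstein distance, effective scenarios, Diophantine approximation, random lattices

## 1 Introduction

Distributionally Robust Optimization (DRO) minimizes the largest expected cost over a set of distributions. A popular choice for this set is a Wasserstein ball [2, 8], and we call the resulting problem DRO-W. Once it is solved, a decision maker may want to know which scenarios matter. Rahimian, Bayraksan, and Homem-de-Mello [9] call a scenario *effective* if forcing its probability to zero changes the optimal value. They gave conditions for recognizing such scenarios under the total variation distance (DRO-TV), and later treated continuous newsvendor models [10] and multistage problems [11].

The work closest to ours is that of Zhou and Bayraksan [13]. They show that a scenario is effective if its worst-case probability is always positive, and ineffective if that probability is always zero. From this they derive easy-to-check conditions for DRO-W. The conditions are only sufficient, but in their tables at most 13 of 1280 scenarios remain undetermined. They name the passage to continuous distributions as a direction for future work.

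This raises two questions. Can sharper conditions of the same kind guarantee that few scenarios remain undetermined? Do the effective scenarios settle down when a continuous distribution is discretized more and more finely?

We show that both answers are negative for regular grids, even when the cost is linear and no two scenarios have the same cost. For example, take the $101\times101$ grid on the unit square and the cost $\pi\xi_1+\xi_2$. For every radius between $10^{-4}$ and $0.36$, there are 7426 scenarios, out of 10201, that no test based on the optimal costs can classify. The cause is the approximation $\pi\approx22/7$. The adversary wants to move mass in the direction $(\pi,1)$, and the best direction the grid offers is $(22,7)$. All translates of this move are exactly tied.

Our results describe this effect for convex piecewise affine costs, which include two-stage linear programs with random right-hand sides. Under a convergence assumption, the conditions of [13] are asymptotically complete unless the limiting multiplier equals the norm of a slope (Theorem 1). Equality is not exceptional: it holds for all small radii when the steepest piece is active on a fixed region of positive volume. In the case of equality, and under nondegeneracy assumptions, we prove the following.

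- For *every* direction of that slope, a constant fraction of the scenarios is unclassifiable on infinitely many grids, provided the budget spent on that piece is small (Theorem 2).
- For *almost every* direction, the unclassifiable and effective fractions both oscillate, and we find their exact upper and lower limits (Theorem 3).
- For almost every direction, and apart from countably many budgets, the two fractions have a joint limit law under logarithmic averaging (Theorem 4). For linear costs on the square, the mean unclassifiable fraction tends to a value between $0.24$ and $0.40$ as the radius tends to zero (Corollary 1).

We know of no earlier asymptotic bounds on the number of undetermined scenarios. The number-theoretic tools are known. Rescaling a thin cone of lattice points follows Marklof and Strömbergsson [7]; see also [6]. The equidistribution theorem we use is taken from [5], and our planar computation is a version of classical ones for Farey fractions [3, 4]. The new steps are the reduction of DRO-W to a budget problem on a limit lattice, the proof that its ties are exact on finite grids, and the determination of the true status of the tied scenarios.

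Section 2 gives background, and Section 3 identifies the strongest cost-based test. Section 4 states and proves the results for grids. Section 5 works out the example above and compares DRO-W with DRO-TV. Section 6 concludes.

## 2 Setting, Basic Notation, and Background

### 2.1 Problem Class

Let $\Omega$ be a set of $n$ scenarios with nominal probabilities $q_i>0$ and a metric $c$. The set $\mathcal X$ is convex and compact and has more than one point. Each cost $h_j$ is finite and convex on an open set containing $\mathcal X$.

A *plan* is a matrix $\gamma\ge0$ with $\sum_j\gamma_{ij}=q_i$. It *spends* $\sum_{i,j}c_{ij}\gamma_{ij}$ and produces the distribution $p_j=\sum_i\gamma_{ij}$. Given a radius $\rho>0$, DRO-W is

$$\min_{x\in\mathcal X}\ \max\Big\{\sum_jp_jh_j(x):\ \gamma\text{ is a plan that spends at most }\rho\Big\}.\tag{1}$$

Scenario $j$ is *effective* if adding the constraint $p_j=0$ lowers the optimal value, and *ineffective* otherwise. An infeasible maximization has value $-\infty$.

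### 2.2 Background on DRO-W and Effective Scenarios

Fix an optimal solution $x^*$. The dual of the inner problem at $x^*$ is

$$\min_{\lambda\ge0}\ \rho\lambda+\sum_iq_i\max_j\{h_j(x^*)-\lambda c_{ij}\}.\tag{2}$$

Let $\mathcal A(i,\lambda)$ be the set of maximizers in the $i$th term. Let $d^-(i,\lambda)$ and $d^+(i,\lambda)$ be the distances from $i$ to the nearest and farthest members of this set, and put $B^\pm(\lambda)=\sum_iq_id^\pm(i,\lambda)$.

The right and left derivatives of the objective in (2) are $\rho-B^-$ and $\rho-B^+$. Hence, for an optimal $\lambda^*$ and any $\lambda>0$,

$$B^-(\lambda)>\rho\Rightarrow\lambda^*>\lambda,\qquad B^+(\lambda)<\rho\Rightarrow\lambda^*<\lambda,\qquad B^-(\lambda)<\rho<B^+(\lambda)\Rightarrow\lambda^*=\lambda.\tag{3}$$

By complementary slackness, a plan is optimal at $x^*$ exactly when each source $i$ sends its mass into $\mathcal A(i,\lambda^*)$ and the plan spends $\rho$ (at most $\rho$ if $\lambda^*=0$). Such plans produce the *worst-case distributions*.

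If $j\in\mathcal A(i,\lambda)$ and $j'\in\mathcal A(j,\lambda)$, then

$$h_{j'}(x^*)-\lambda c_{ij'}\ge h_{j'}(x^*)-\lambda c_{jj'}-\lambda c_{ij}\ge h_j(x^*)-\lambda c_{ij}.$$

The last expression is maximal, so both inequalities are equalities. Thus

$$j\in\mathcal A(j,\lambda),\qquad j'\in\mathcal A(i,\lambda),\qquad c_{ij'}=c_{ij}+c_{jj'}\ \text{ if }\lambda>0.\tag{4}$$

This is the argument of [13, Lemmas 2–4]. The categories of [13] can therefore be written as

$$\Omega_U(\lambda)=\{j:\mathcal A(j,\lambda)=\{j\}\},\qquad\Omega_N(\lambda)=\{j:j\notin\mathcal A(j,\lambda)\},$$

with $\Omega_M(\lambda)$ the remaining, *tied*, scenarios. As $\lambda$ increases, $\Omega_U(\lambda)$ grows and $\Omega_N(\lambda)$ shrinks.

We use [13, Propositions 1 and 2]: a scenario is effective if it has positive probability in every worst-case distribution at $x^*$, and ineffective if it has zero probability in all of them. In particular, the scenarios in $\Omega_U(\lambda^*)$ are effective and those in $\Omega_N(\lambda^*)$ are ineffective.

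### 2.3 Background on Lattices

Let $m\ge2$. Write points of $\mathbb R^m$ as $z=(t,y)\in\mathbb R\times\mathbb R^{m-1}$, and call $t$ the *height*. A *random lattice* is drawn from the $\mathrm{SL}_m(\mathbb R)$-invariant probability measure on lattices of covolume one. This measure has full support. Convergence $\Lambda_k\to\Lambda$ means that $\Lambda_k=J_k\Lambda$ for matrices $J_k\to I$.

Fix a lattice $\Gamma$ of covolume one. For a unit vector $u$, choose a rotation $O$ with $Ou=(1,0)$ and set

$$\Lambda_k=D_kO\Gamma,\qquad D_k(t,y)=\big(t/k,\ k^{1/(m-1)}y\big).$$

*Logarithmic averaging* means drawing $k\in\{1,\dots,K\}$ with probability proportional to $1/k$ and letting $K\to\infty$. We call $u$ *generic* if, under logarithmic averaging, $\Lambda_k$ converges in distribution to a random lattice. Every lattice of covolume one is then a subsequential limit of $\Lambda_k$.

**Lemma 1.** *Almost every unit vector is generic.*

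*Proof.* Let $U_\vartheta(t,y)=(t,y-t\vartheta)$. By [5, Theorem 1.1 and (1.4)], for almost every $\vartheta\in\mathbb R^{m-1}$ and every compactly supported continuous $\varphi$, the average $S^{-1}\int_0^S\varphi(D_{e^s}U_\vartheta\Gamma)\,ds$ tends to the mean of $\varphi$ over a random lattice.

If $u$ is parallel to $(1,\vartheta)$, then $P=OU_\vartheta^{-1}$ preserves the first axis. Consequently $D_kPD_k^{-1}$ converges to a matrix in $\mathrm{SL}_m(\mathbb R)$. Since $\Lambda_k=(D_kPD_k^{-1})D_kU_\vartheta\Gamma$, the claim follows from invariance of the measure, uniform continuity of $\varphi$, and $\log(k+1)-\log k\sim1/k$. □

## 3 The Strongest Cost-Based Test

A *cost-based test* receives $\Omega,q,c,\rho,\mathcal X,x^*$ and the numbers $h_j(x^*)$. It labels some scenarios as effective or ineffective, and it must never err on an instance of (1). Its running time is unrestricted, so it may compute all primal and dual solutions of the inner problem. The conditions of [13] form such a test.

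Call a scenario *indeterminate* if its probability is zero in one worst-case distribution at $x^*$ and positive in another.

**Proposition 1.** *(a) No cost-based test labels an indeterminate scenario, and some cost-based test labels all the others.*

*(b) Let $\lambda^*$ solve (2). Scenario $j$ is indeterminate if and only if*

$$j\in\Omega_M(\lambda^*),\qquad\sum_iq_i\min_{j'\in\mathcal A(i,\lambda^*)\setminus\{j\}}c_{ij'}\le\rho,\qquad\text{and}\qquad\big(\lambda^*=0\ \text{ or }\ \rho<B^+(\lambda^*)\big).\tag{5}$$

*Proof.* (a) The second claim is [13, Propositions 1 and 2]. For the first, let $p^0,p^1$ be worst-case distributions with $p^0_j=0<p^1_j$. We construct two instances that give the test the same input.

In the first, each cost is the constant $h_i(x^*)$. Then $p^0$ shows that $j$ is ineffective. In the second, choose $x'\in\mathcal X\setminus\{x^*\}$ and use the costs

$$h_i(x^*)+\langle x'-x^*,x-x^*\rangle\,(\mathbf 1_{i=j}-p^1_j).$$

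Their expectation under $p^1$ does not depend on $x$, so $x^*$ is optimal. Every distribution with $p_j=0$ has its expected cost lowered by $p^1_j|x'-x^*|^2$ at $x'$. Hence $j$ is effective.

(b) Only tied scenarios can be indeterminate. Let $j$ be tied and take $j'\in\mathcal A(j,\lambda^*)\setminus\{j\}$. By (4), every set $\mathcal A(i,\lambda^*)$ containing $j$ also contains $j'$, and $j'$ is strictly farther from $i$ if $\lambda^*>0$.

Consider the plans that use the sets $\mathcal A(i,\lambda^*)\setminus\{j\}$. The amounts they spend fill an interval whose left endpoint is the sum in (5). If $\lambda^*>0$, its right endpoint is $B^+(\lambda^*)\ge\rho$. Thus the second condition in (5) holds exactly when $p_j=0$ is possible.

A plan using nearest destinations spends $B^-(\lambda^*)\le\rho$ and has $p_j>0$. If $\lambda^*=0$, it is optimal. If $\lambda^*>0$ and $\rho<B^+(\lambda^*)$, it has positive weight in an optimal mixture with a plan using farthest destinations. In the remaining case, optimal plans use only farthest destinations, so $p_j=0$. □

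Given $\lambda^*$, this test takes $O(n^2)$ operations, because the sums in (5) need only the two nearest members of each $\mathcal A(i,\lambda^*)$. It sharpens [13, Theorem 1(iii)] by also charging for the inflow that must be diverted from $j$.

## 4 Effective Scenarios on Grids

Let $\Xi\subset\mathbb R^m$, $m\ge2$, be a polytope with nonempty interior, and let $\mu$ be the uniform probability measure on it. The $k$th problem has scenario set $\Omega_k=\Xi\cap k^{-1}\Gamma$, uniform nominal distribution, Euclidean transportation costs, and a radius $\rho>0$ independent of $k$. Its costs are

$$h(x,\xi)=\max_{1\le l\le L}\{\langle a_l,\xi\rangle+b_l(x)\},$$

where the $a_l$ are distinct and the $b_l$ are finite and convex near $\mathcal X$. By duality, this covers two-stage linear programs with finite recourse values in which only the right-hand side depends, affinely, on $\xi$.

Let $x_k$ be an optimal solution and $\lambda_k$ a corresponding solution of (2). We write $e_k$ for the fraction of effective scenarios and $\iota_k$ for the fraction of indeterminate scenarios. By Proposition 1, $\iota_k$ is the smallest fraction that a cost-based test can leave undetermined.

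### 4.1 Categories in the Continuous Limit

**Assumption A1.** *The solutions $x_k$ converge to some $\bar x$. With $\bar h=h(\bar x,\cdot)$, the function*

$$\lambda\mapsto\rho\lambda+\int_\Xi\max_{w\in\Xi}\{\bar h(w)-\lambda|w-\xi|\}\,d\mu(\xi)\tag{6}$$

*has a unique minimizer $\bar\lambda$ on $[0,\infty)$, and $\bar\lambda>0$.*

This holds, for instance, if minimizing (6) jointly over the decision and $\lambda$ gives a unique pair with $\lambda>0$. The convex functions in (2) converge pointwise to (6), so A1 implies $\lambda_k\to\bar\lambda$.

Let $W(\xi)$ be the set of maximizers $w$ in (6) at $\bar\lambda$. Partition $\Xi$ into

$$\Xi_U=\{\xi:W(\xi)=\{\xi\}\},\qquad\Xi_N=\{\xi:\xi\notin W(\xi)\},$$

and the remainder $\Xi_M$. Denote their measures by $\mu_U,\mu_N,\mu_M$. The case of main interest is the following.

**Assumption A2.** *We have $\bar\lambda=|a_1|\ne|a_l|$ for all $l\ne1$. At $\bar x$, no other affine piece agrees with the first on a whole facet of $\Xi$.*

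Under A2, put $u=a_1/|a_1|$ and define the *depth* $\tau(\xi)=\max\{t:\xi+tu\in\Xi\}$. The next lemma uses the standard transport-ray argument; see [1].

**Lemma 2.** *Under A1, almost every $\xi$ is an interior point at which $\bar h$ has a single active piece $l$, and the following hold.*

*(i) If $\xi\in\Xi_N$, then $W(\xi)$ is a single point $w(\xi)$.*

*(ii) If $\xi\in\Xi_U$, then $|a_l|<\bar\lambda$.*

*(iii) If $\xi\in\Xi_M$, then $|a_l|=\bar\lambda$. Under A2, $W(\xi)$ is the segment $[\xi,\xi+\tau(\xi)u]$, and only the first piece is active on it.*

*Proof.* The function $G(\xi)=\max_w\{\bar h(w)-\bar\lambda|w-\xi|\}$ is $\bar\lambda$-Lipschitz, and $G\ge\bar h$. Almost every point is an interior point where both functions are differentiable. Fix such a $\xi$.

Any $w\in W(\xi)\setminus\{\xi\}$ satisfies $\nabla G(\xi)=\bar\lambda(w-\xi)/|w-\xi|$. Thus $W(\xi)$ lies on one ray from $\xi$, along which the maximized function is convex. If $\xi$ is not a maximizer, only the far endpoint can be one. This proves (i).

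If $\xi\notin\Xi_N$, then $G-\bar h$ is minimal at $\xi$, so $a_l=\nabla G(\xi)$. Hence $|a_l|\le\bar\lambda$, with equality on $\Xi_M$. Conversely, suppose $|a_l|=\bar\lambda$. Then $\bar h(\xi+ta_l/|a_l|)-\bar\lambda t\ge\bar h(\xi)=G(\xi)$ for $t\ge0$. The whole forward segment therefore lies in $W(\xi)$, piece $l$ is active on it, and $\xi\in\Xi_M$.

Under A2, another piece can be active on this segment only at its far endpoint. The boundary points where another piece equals the first form a set of dimension at most $m-2$. The lines through this set in direction $u$ form a null set. □

Under A2, let $\nu$ be the image of $\mu|_{\Xi_M}$ under $\tau$. Put $F(t)=\nu([0,t])$, and let $T$ be the essential supremum of $\tau$ on $\Xi_M$. The argument for (4) shows that the segment in (iii), apart from its far endpoint, lies in $\Xi_M$. By Fubini's theorem, $\nu$ therefore has a nonincreasing density that is positive on $(0,T)$.

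Define the *residual budget* and its largest possible value by

$$r=\rho-\int_{\Xi_N}|w(\xi)-\xi|\,d\mu,\qquad r_{\max}=\int\tau\,d\nu.$$

The right and left derivatives of (6) at $\bar\lambda$ are $r$ and $r-r_{\max}$, so $0\le r\le r_{\max}$. We exclude the endpoints.

**Assumption A3.** $0<r<r_{\max}$.

**Example 1.** Suppose the first piece is strictly the steepest, and let $Q\subseteq\Xi$ be the polytope where it is active at $\bar x$. If $0<\rho<\int_Q\tau\,d\mu$, the same derivative formulas give $\bar\lambda=|a_1|$. Then $r=\rho$, and $\Xi_M=Q$ up to a null set.

A concrete case is the two-product newsvendor with $\mathcal X=\Xi=[0,1]^2$ and costs $\sum_{i=1}^2\pi_i\big(\theta_ix_i+(\xi_i-x_i)_+\big)$, where $\pi_i>0$ and $0<\theta_i<1$. Put $\bar x_i=1-\theta_i$ and $Q=\prod_i[\bar x_i,1]$. For the radii above, the continuous robust objective near $\bar x$ equals the nominal objective plus a constant. Hence $\bar x$ is its unique minimizer, and A1–A3 hold with $\mu_M=\theta_1\theta_2$.

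### 4.2 Main Results

**Theorem 1 (When the known conditions suffice).** *Assume A1 and $\bar\lambda\ne|a_l|$ for all $l$. Then $|\Omega_M(\lambda_k)|=o(|\Omega_k|)$. In particular, $\iota_k\to0$ and $e_k\to\mu_U$.*

**Theorem 2 (Every direction).** *Assume A1–A3, and put $T_0=T/(1+4^{1-m})$. If $r<T_0\,(\mu_M-F(T_0))$, then*

$$\limsup_{k\to\infty}\iota_k\ge\mu_M-F(T_0)>0.$$

*If $u$ is parallel to a vector of $\Gamma$, then $\iota_k\to\mu_M$ without this restriction on $r$.*

**Theorem 3 (Sharp limits).** *Assume A1–A3, and let $u$ be generic. Define $\tau_r\in(0,T)$ by $\int_{\tau_r}^T\tau\,d\nu=r$. Then*

$$\liminf\iota_k=0,\qquad\limsup\iota_k=\mu_M,\qquad\liminf e_k=\mu_U,\qquad\limsup e_k=\mu_U+F(\tau_r).$$

*In particular, neither sequence converges.*

The distribution of the oscillation is described by a problem on a lattice $\Lambda$. For $\sigma>0$, set

$$\psi_\sigma(t,y)=\sigma t-|y|^2/t\quad(t>0),\qquad\psi_\sigma(0)=0.$$

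For $\tau\in(0,T)$, maximize $\psi_\sigma$ over the origin and the points of $\Lambda$ with height in $(0,\tau]$. Only finitely many of these points have $\psi_\sigma\ge0$. Let $t^-(\tau,\sigma)$ and $t^+(\tau,\sigma)$ be the least and greatest heights of a maximizer, and put

$$R^\pm(\sigma)=\int t^\pm(\tau,\sigma)\,d\nu(\tau).$$

These are the left and right derivatives of the convex function $\sigma\mapsto\int\max\psi_\sigma\,d\nu$. In particular, $R^+(\sigma)\le R^-(\sigma')$ for $\sigma<\sigma'$.

Let $\alpha(\sigma)$ be the least positive height of a lattice point with $\psi_\sigma\ge0$, and let $\beta(\sigma)$ be the least with $\psi_\sigma>0$. Set either equal to $T$ if there is no such point below height $T$.

**Theorem 4 (Limit law).** *Assume A1–A3, and let $u$ be generic. Suppose that $r$ lies outside a countable set determined by $\nu$ and $m$; this set is empty if $\Xi_M$ is a polytope up to a null set. Then a random lattice almost surely has a unique $\sigma$ with $R^-(\sigma)<r<R^+(\sigma)$. Under logarithmic averaging, $(e_k,\iota_k)$ converges in distribution to*

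$$\Big(\mu_U+F(\alpha(\sigma)),\ \ F(\beta(\sigma))-F(\alpha(\sigma))\Big).\tag{7}$$

**Corollary 1 (Linear costs).** *Let $h(x,\xi)=\langle a,\xi\rangle+b(x)$, where $a\ne0$ has generic direction, and let $0<\rho<\int_\Xi\tau\,d\mu$.*

*(a) We have $\limsup\iota_k=1$.*

*(b) For each $\eta>0$ there are $c_0,\rho_0>0$ such that, for $\rho<\rho_0$, the set $\{k:\iota_k>c_0\}$ has lower logarithmic density at least $1-\eta$.*

*(c) If $\Xi=[0,1]^2$, $\Gamma=\mathbb Z^2$, and $a=(1,\kappa)$ with $0<\kappa<1$, then*

$$\lim_{\rho\downarrow0}\ \lim_{K\to\infty}\ \frac1{\log K}\sum_{k\le K}\frac{\iota_k}k=1-\frac6{\pi^2}-\frac{3\kappa}{2\pi^2}\in(0.24,\,0.40).$$

Section 4.3 relates ties on the grid to effectiveness. Section 4.4 passes to limit lattices, and Section 4.5 proves the results above.

### 4.3 Results for Fine Grids

Let $\xi_k$ be the rounding of $\xi$ to $k^{-1}\Gamma$ by a fixed fundamental cell scaled by $1/k$. For uniformly bounded functions $\varphi_k$ on $\Omega_k$, extended by zero, the average of $\varphi_k$ equals $\int\varphi_k(\xi_k)\,d\mu+o(1)$. We can therefore argue pointwise and use bounded convergence. Limits below may be taken along subsequences.

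Let $S_k$ be the set of scenarios at which only the first piece of $h(x_k,\cdot)$ is active.

**Lemma 3.** *Assume A1, and let $\lambda_k'\to\bar\lambda$. For almost every $\xi$, all limit points of $\mathcal A(\xi_k,\lambda'_k)$ lie in $W(\xi)$, and the following hold for large $k$.*

*(i) If $\xi\in\Xi_N$, then $\xi_k\in\Omega_N(\lambda_k')$. If $\xi\in\Xi_U$, then $\xi_k\in\Omega_U(\lambda'_k)$.*

*(ii) Assume also A2, and let $\xi\in\Xi_M$. Then $\mathcal A(\xi_k,\lambda'_k)\subseteq S_k$. The moves from $\xi_k$ to this set are exactly the maximizers of the gain*

$$g_k(v)=\langle a_1,v\rangle-\lambda'_k|v|$$

*over the feasible moves, namely those $v\in k^{-1}\Gamma$ with $\xi_k+v\in\Xi$. For fixed $\delta>0$, a move with nonnegative gain is feasible if $\langle u,v\rangle\le\tau(\xi)-\delta$ and infeasible if $\langle u,v\rangle\ge\tau(\xi)+\delta$.*

*Proof.* The costs converge uniformly and the grids become dense in $\Xi$. This gives the statement about limit points and the claim for $\Xi_N$. Near almost every point of $\Xi_U$, the cost is eventually affine with slope of norm less than $\lambda_k'$. This proves (i).

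For (ii), Lemma 2 provides a neighborhood of $W(\xi)$ on which eventually only the first piece is active. The cost dominates that piece everywhere and equals it at all maximizers. Replacing the cost by that piece therefore leaves the maximizers unchanged.

A nonzero move with nonnegative gain makes an angle with $u$ whose cosine is at least $\lambda'_k/\bar\lambda\to1$. The feasibility claim follows because $\xi+tu$ is interior to $\Xi$ for $0\le t<\tau(\xi)$ and outside $\Xi$ for $t>\tau(\xi)$. □

For the rest of Sections 4.3 and 4.4, assume A1–A3. Write $d_k^\pm(\xi)=d^\pm(\xi_k,\lambda_k')$. Lemma 3 gives

$$B^\pm(\lambda'_k)=\rho-r+\int_{\Xi_M}d_k^\pm\,d\mu+o(1).\tag{8}$$

We next determine the true status of the tied scenarios. By the minimax theorem, there is a *saddle plan*: a plan that is optimal at $x_k$ and whose expected cost is minimized over $\mathcal X$ at $x_k$. Fix one for each $k$, and let

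$$M_k=\{j\in\Omega_M(\lambda_k):\mathcal A(j,\lambda_k)\subseteq S_k\}.$$

By Lemma 3, all but $o(|\Omega_k|)$ tied scenarios belong to $M_k$.

**Lemma 4.** *There are numbers $\delta_k\to0$ with the following property for large $k$. If the sources in $M_k$ spend at least $\delta_k$ in the saddle plan, then every scenario in $M_k$ is ineffective.*

*Proof.* Let $\Delta$ be the diameter of $\Xi$, and let $N_k=O(k)$ be the largest number of collinear scenarios. Put $\delta_k=(N_k+1)\Delta/|\Omega_k|=O(k^{1-m})$.

Let $p$ be the distribution of the saddle plan. Fix $j\in M_k$ and $j'\in\mathcal A(j,\lambda_k)\setminus\{j\}$. By (4), every source that sends mass to $j$ lies on the line through $j$ and $j'$, and may send that mass to $j'$ instead. Redirect all of it. The amount spent rises by at most $N_k\Delta/|\Omega_k|$.

The sources in $M_k\setminus\{j\}$ spend at least this much, and each of them may keep its mass. Return a common fraction of their mass to where it started, so that the total spent is again $\rho$. The new plan is optimal at $x_k$, and its distribution $p'$ has $p'_j=0$.

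The difference $p'-p$ is supported on $S_k$ and sums to zero. For $x$ near $x_k$, the term $b_1(x)$ therefore cancels from the difference of the expected costs. That difference is constant near $x_k$ and zero at $x_k$. Thus $x_k$ is a local minimizer of the expected cost under $p'$, and by convexity a global one. Forbidding $j$ cannot lower the optimal value. □

**Lemma 5.** *Let $\lambda'_k\to\bar\lambda$ and $0\le\alpha<\beta\le T$. Suppose that for almost every $\xi\in\Xi_M$, with $\tau=\tau(\xi)$:*

*(a) eventually $\xi_k$ lies in $\Omega_U(\lambda'_k)$, $\Omega_M(\lambda'_k)$, or $\Omega_N(\lambda'_k)$ according as $\tau<\alpha$, $\alpha<\tau<\beta$, or $\tau>\beta$;*

*(b) $d_k^\pm(\xi)\to d^\pm_\infty(\tau)$, and the two limits agree if $\tau>\beta$.*

*If $\int d_\infty^-\,d\nu<r<\int d_\infty^+\,d\nu$, then $(e_k,\iota_k)\to(\mu_U+F(\alpha),\,F(\beta)-F(\alpha))$.*

*Proof.* By (8), eventually $B^-(\lambda'_k)<\rho<B^+(\lambda'_k)$. By (3), we then have the exact equality $\lambda_k=\lambda'_k$.

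In the saddle plan, the sources outside $M_k$ spend at most $\rho-r+\int d^-_\infty\,d\nu+o(1)$. The amount spent by $M_k$ is thus bounded away from zero, and Lemma 4 makes every $j\in M_k$ ineffective. Its proof gives a worst-case distribution with $p_j=0$. Mixing the nearest and farthest plans gives one with $p_j>0$. Hence $j$ is indeterminate. The limits now follow from (a) and Lemma 3. □

**Lemma 6 (An isolated direction).** *Let $v_k\in k^{-1}\Gamma\setminus\{0\}$ satisfy $v_k/|v_k|\to u$ and $|v_k|\to\alpha<T$. Suppose that the positive integer multiples of $v_k$ include every nonzero $v\in k^{-1}\Gamma$ with $\langle u,v\rangle\le T$ whose angle with $u$ is at most that of $v_k$. If*

$$r<\int\alpha\lfloor\tau/\alpha\rfloor\,d\nu,$$

*where the integrand means $\tau$ when $\alpha=0$, then $(e_k,\iota_k)\to(\mu_U+F(\alpha),\,\mu_M-F(\alpha))$.*

*Proof.* Take $\lambda_k'=\langle a_1,v_k\rangle/|v_k|$. Almost every $\xi\in\Xi_M$ has $\tau(\xi)<T$. By Lemma 3, its maximizing moves are eventually the feasible nonnegative multiples of $v_k$, all with gain zero. Apply Lemma 5 with $\beta=T$, $d^-_\infty=0$, and $d^+_\infty=\alpha\lfloor\tau/\alpha\rfloor$. □

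### 4.4 Results for Limit Lattices

Put $\varepsilon_k=k^{-m/(m-1)}$. A move $v\in k^{-1}\Gamma$ corresponds to a point $(t,y)\in\Lambda_k$ through $Ov=(t,\varepsilon_ky)$.

**Lemma 7.** *Let $\Lambda_k\to\Lambda$ and $\sigma_k\to\sigma>0$, and put $\lambda'_k=\bar\lambda/\sqrt{1+\varepsilon_k^2\sigma_k}$. For almost every $\xi\in\Xi_M$, with $\tau=\tau(\xi)$,*

$$t^-(\tau,\sigma)\le\liminf d_k^-(\xi)\le\limsup d_k^+(\xi)\le t^+(\tau,\sigma).$$

*Eventually $\xi_k\in\Omega_U(\lambda'_k)$ if $\tau<\alpha(\sigma)$, and $\xi_k\in\Omega_N(\lambda'_k)$ if $\tau>\beta(\sigma)$. Moreover,*

$$\begin{aligned}R^-(\sigma)>r&\ \Rightarrow\ \liminf|\Omega_U(\lambda_k)|/|\Omega_k|\ge\mu_U+F(\alpha(\sigma)),\\R^+(\sigma)<r&\ \Rightarrow\ \liminf|\Omega_N(\lambda_k)|/|\Omega_k|\ge1-\mu_U-F(\beta(\sigma)).\end{aligned}\tag{9}$$

*Proof.* The gain of the move corresponding to $(t,y)$ is

$$g_k=\bar\lambda\Big(t-\sqrt{t^2+\varepsilon_k^2|y|^2}\Big/\sqrt{1+\varepsilon_k^2\sigma_k}\Big).$$

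For a nonzero move, it is nonnegative exactly when $t>0$ and $|y|^2\le\sigma_kt^2$. Also, $2g_k/(\bar\lambda\varepsilon_k^2)\to\psi_\sigma$ locally uniformly on $t>0$.

Write $\Lambda_k=J_k\Lambda$ with $J_k\to I$. Feasible moves with nonnegative gain correspond to a bounded set, so they come from finitely many $z\in\Lambda$. A point $z$ outside the closed cone $|y|\le\sqrt\sigma\,t$ eventually has negative gain.

Discard the countably many depths that are heights of points of $\Lambda$. By Lemma 3, a move $J_kz$ with nonnegative gain is then eventually feasible exactly when $z$ has height below $\tau$. A point below height $\tau$ with $\psi_\sigma>0$ eventually has positive gain. Hence all maximizing moves eventually come from maximizers of $\psi_\sigma$, and their lengths tend to the corresponding heights. This proves the pointwise claims.

If $R^-(\sigma)>r$, then Fatou's lemma, (8), and (3) give $\lambda_k>\lambda'_k$ eventually. Therefore $\Omega_U(\lambda_k)\supseteq\Omega_U(\lambda'_k)$, which gives the first line of (9). The second is symmetric. □

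Call $\Lambda$ *regular* if it has the following two properties.

- **(R1)** Some $\sigma>0$, necessarily unique, satisfies $R^-(\sigma)<r<R^+(\sigma)$.
- **(R2)** Let $z_0=(t_0,y_0)$, $z$, and $z'$ be lattice points of positive height, with $z\ne z'$. If $\psi_{\sigma_0}(z)=\psi_{\sigma_0}(z')$ for $\sigma_0=|y_0/t_0|^2$, then $z$ and $z'$ are both parallel to $z_0$.

**Proposition 2.** *If $\Lambda_k\to\Lambda$ and $\Lambda$ is regular, then $(e_k,\iota_k)$ tends to (7).*

*Proof.* Take $\sigma$ from (R1), and write $\alpha=\alpha(\sigma)$ and $\beta=\beta(\sigma)$.

Suppose $\alpha=\beta$. For $\sigma'$ slightly above $\sigma$, we have $R^-(\sigma')>r$ and, by discreteness, $\alpha(\sigma')=\alpha$. For $\sigma'$ slightly below $\sigma$, we have $R^+(\sigma')<r$ and $\beta(\sigma')=\beta$. The two bounds in (9) add up to one, which proves the claim.

Suppose $\alpha<\beta$. Then some lattice point $z_0$ of height $\alpha$ has $\psi_\sigma(z_0)=0$. Choose $\sigma_k\to\sigma$ so that $J_kz_0$, and hence each of its positive multiples, has gain exactly zero.

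For $\alpha<\tau<\beta$, (R2) shows that the maximizers of $\psi_\sigma$ are the nonnegative multiples of $z_0$ up to height $\tau$. For almost every such depth, they are eventually all feasible and exactly tied on the grid. Thus $\xi_k\in\Omega_M(\lambda'_k)$ and $d_k^\pm\to t^\pm$. For $\tau>\beta$, the maximum is positive, so (R2) makes the maximizer unique. Together with Lemma 7, this verifies the hypotheses of Lemma 5 with $d_\infty^\pm=t^\pm(\cdot,\sigma)$. □

**Proposition 3.** *For all but countably many $r\in(0,r_{\max})$, a random lattice is almost surely regular. There are no exceptions if $\Xi_M$ is a polytope up to a null set.*

*Proof.* We start with (R2). Let $s_0,s,s'$ be the vectors $y/t$ of the three points, and let $t,t'$ be the heights of $z,z'$. After the shear $(t,y)\mapsto(t,y+t\vartheta)$, the equality in (R2) becomes

$$\langle t(s_0-s),\,s_0+s+2\vartheta\rangle=\langle t'(s_0-s'),\,s_0+s'+2\vartheta\rangle.$$

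This is affine in $\vartheta$. If it holds identically, then $t(s_0-s)=t'(s_0-s')=:b$ and

$$0=\langle b,s-s'\rangle=|b|^2(1/t'-1/t).$$

So either $b=0$ and the points are parallel, or $z=z'$. There are countably many triples, so almost every shear of any lattice satisfies (R2). Invariance under shears and Fubini's theorem give (R2) almost surely.

For (R1), note that almost surely no nonzero lattice point has $y=0$, and the heights are dense in $\mathbb R$. Then $R^\pm(\sigma)=0$ for small $\sigma$, and $R^\pm(\sigma)\to r_{\max}$ as $\sigma\to\infty$. On a bounded range of $\sigma$ only finitely many points matter, so $R^\pm$ are step functions. Hence (R1) can fail only if $R^\pm=r$ on an interval.

At a typical point of that interval, let $0<t_1<\dots<t_p<T$ be the heights of the successive nonzero maximizers as $\tau$ increases. With $t_{p+1}=T$, we obtain

$$\sum_{i=1}^pt_i\big(F(t_{i+1})-F(t_i)\big)=r.\tag{10}$$

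Write $\Lambda=g\mathbb Z^m$ with $g\in\mathrm{SL}_m(\mathbb R)$, and let $g_1$ be the first row of $g$. Then $t_i=\langle g_1,n_i\rangle$ for integer vectors $n_1,\dots,n_p$. For each of the countably many choices of these vectors, the left side of (10) is a function of $g_1$. Only countably many of its level sets have positive Lebesgue measure. A null set of first rows gives a null set of lattices, which proves the first claim.

If $\Xi_M$ is a polytope, then $\mu_M-F(t)=\mu(\Xi_M\cap(\Xi-tu))$ is piecewise polynomial with finitely many pieces. Along a ray $\{sg_1:s>0\}$, the left side of (10) is then piecewise a polynomial in $s$ without constant term. It equals $r>0$ only finitely often, so every such level set is null. □

### 4.5 Proof of Main Results

*Proof of Theorem 1.* Lemma 2 gives $\mu_M=0$. Apply Lemma 3(i) with $\lambda_k'=\lambda_k$. □

*Proof of Theorem 2.* If $u$ is a positive multiple of a primitive vector $v\in\Gamma$, apply Lemma 6 with $v_k=v/k$ and $\alpha=0$.

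Otherwise, write $Ov=(t(v),y(v))$ and define

$$s(H)=\min\{|y(v)|:v\in\Gamma\setminus\{0\},\ |t(v)|\le H\}>0.$$

Minkowski's convex body theorem gives $s(H)=O(H^{-1/(m-1)})$. Put $\delta=4^{1-m}$. There are arbitrarily large $H$ with $s(\delta H)>3s(H)$. Otherwise $s(\delta^{-j})$ would be at least a constant times $3^{-j}$, whereas it is $O(4^{-j})$.

For such an $H$, let $v$ attain $s(H)$. After a change of sign, $\delta H<t(v)\le H$. Suppose $v'\in\Gamma$ has $0<t(v')\le(1+\delta)t(v)$ and makes no larger angle with $u$ than $v$ does. Then $|y(v')|\le s(H)\,t(v')/t(v)$, so minimality forces $t(v')\ge t(v)$. It follows that

$$|t(v'-v)|\le\delta H,\qquad|y(v'-v)|\le(2+\delta)s(H)<s(\delta H).$$

Hence $v'=v$.

Take $k=\lfloor(1+\delta)t(v)/T\rfloor$ and $v_k=v/k$. As $H\to\infty$, these vectors satisfy the geometric hypotheses of Lemma 6 with $\alpha=T_0$. The budget hypothesis holds because $r<T_0(\mu_M-F(T_0))$. □

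*Proof of Theorem 3.* We prove bounds that hold for every direction, and then approach them with two families of lattices.

*Step 1: Bounds.* Lemma 3 gives $\iota_k\le\mu_M+o(1)$ and $e_k\ge\mu_U-o(1)$.

In the saddle plan, the effective sources together spend $o(1)$. Indeed, those in $\Omega_U(\lambda_k)$ spend nothing, and the tied sources outside $M_k$ have total mass $o(1)$. By Lemma 4, the sources in $M_k$ are either all ineffective or spend less than $\delta_k$ in total.

Let $Q_k=\{\xi\in\Xi_M:\xi_k\text{ is ineffective}\}$. The plan spends $\rho$, so Lemmas 2 and 3 yield

$$r-o(1)\le\int_{Q_k}\tau\,d\mu\le\tau_r\mu(Q_k)+\int(\tau-\tau_r)_+\,d\nu=r+\tau_r\big(\mu(Q_k)-\mu_M+F(\tau_r)\big).$$

Therefore $\mu_M-\mu(Q_k)\le F(\tau_r)+o(1)$, and $e_k\le\mu_U+F(\tau_r)+o(1)$.

*Step 2: Many ties.* Let $0<\delta<\min\{T,r_{\max}-r\}$ and $\Lambda=\delta\mathbb Z\times\delta^{-1/(m-1)}\mathbb Z^{m-1}$. Since $u$ is generic, $\Lambda_k=J_k\Lambda$ with $J_k\to I$ along a subsequence.

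The ratio $|y|/t$ of $J_k(\delta,0)$ tends to zero. Every point of $\Lambda_k$ with height in $(0,T]$ and no larger ratio is therefore eventually a multiple of it. Also, $\int\delta\lfloor\tau/\delta\rfloor\,d\nu\ge r_{\max}-\delta>r$. Lemma 6 gives

$$(e_k,\iota_k)\to(\mu_U+F(\delta),\ \mu_M-F(\delta)).$$

Letting $\delta\downarrow0$ proves $\limsup\iota_k=\mu_M$ and $\liminf e_k=\mu_U$.

*Step 3: Few ties.* Fix $\theta_0\in(0,1)$ with $1-\theta_0^2<\tau_r^2/T^2$. Choose $\theta_1\in(\theta_0,1)$ close to $\theta_0$, and choose $t_0$ strictly between $(1+\theta_0)\tau_r$ and $(1+\theta_1)\tau_r$. The numbers $\tau_i=t_0/(1+\theta_i)$ then satisfy $\tau_1<\tau_r<\tau_0<T$.

For small $\delta>0$, consider the lattice

$$\Lambda=\{(jt_0+j'\delta,\ j'\delta):j,j'\in\mathbb Z\}\times2T\mathbb Z^{m-2}.$$

Multiplying all $y$-coordinates by a constant only reparametrizes $\sigma$. We may thus compute with $\Lambda$ as written and normalize its covolume afterwards.

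For $\sigma=\theta_i^2$ and $0<t\le T$, a point with $\psi_\sigma\ge0$ has $j\ge1$ and has its last $m-2$ coordinates equal to zero. For fixed $j\ge1$, the heights are spaced $\delta$ apart, and

$$\psi_\sigma=(\theta_i^2-1)t+2jt_0-j^2t_0^2/t.$$

This function is strictly increasing on $(0,T]$, because $1-\theta_i^2<t_0^2/T^2$. On that interval it is positive exactly when $t>j\tau_i$. Hence

$$\tau_i\le\alpha(\theta_i^2)\le\beta(\theta_i^2)\le\tau_i+\delta,$$

and for $\tau>\tau_i+\delta$ every maximizer has height above $\tau-\delta$. For small $\delta$, we conclude that

$$R^+(\theta_0^2)\le\int_{\tau_0}^T\tau\,d\nu<r<\int_{\tau_1+\delta}^T(\tau-\delta)\,d\nu\le R^-(\theta_1^2).$$

Along a subsequence on which $\Lambda_k$ tends to the normalized lattice, (9) gives

$$\liminf e_k\ge\mu_U+F(\tau_1),\qquad\limsup\iota_k\le F(\tau_0+\delta)-F(\tau_1).$$

Letting $\delta\downarrow0$ and then $\theta_1\downarrow\theta_0$ proves the remaining two equalities. □

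*Proof of Theorem 4.* Under logarithmic averaging, $(1/k,\Lambda_k)$ converges in distribution to $(0,\Lambda)$, where $\Lambda$ is a random lattice. By Skorokhod's representation theorem, we may take this convergence to be almost sure. By Proposition 3, $\Lambda$ is almost surely regular. Proposition 2 then gives almost sure convergence of $(e_k,\iota_k)$ to (7). □

*Proof of Corollary 1.* The choice of $x_k$ does not affect the worst-case distributions, so we may take it constant. By Example 1, A1–A3 hold with $\mu_M=1$ and $r=\rho$. Theorem 3 gives (a), and Theorem 4 applies without exceptional radii.

In a random lattice, consider the points with height in $(0,T]$ that minimize $|y|/t$. Let $\alpha_0$ be their least height, and put $Y=1-F(\alpha_0)$. Almost surely $\alpha_0<T$, so $Y>0$. When $\sigma$ is the square of the minimal ratio, we have

$$\alpha(\sigma)=\alpha_0,\qquad\beta(\sigma)=T,\qquad R^-(\sigma)=0,\qquad R^+(\sigma)\ge\alpha_0Y.$$

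The second coordinate of (7) therefore equals $Y$ on the event $\rho<\alpha_0Y$. The probability of this event tends to one as $\rho\downarrow0$. Part (b) follows from the portmanteau theorem.

For (c), we need the law of $\alpha_0/T$. By invariance under diagonal matrices, we may compute it with $T=1$. We use the unfolding identity behind Siegel's mean value theorem [12]. For nonnegative measurable $\varphi$ and a random planar lattice,

$$\mathbb E\sum_{z\in\Lambda\text{ primitive}}\varphi(z,\Lambda)=\frac6{\pi^2}\int_{\mathbb R^2}\int_0^1\varphi\big(z,\ \mathbb Zz+\mathbb Z(z^*+\vartheta z)\big)\,d\vartheta\,dz,$$

where $\det(z,z^*)=1$.

Let $z=(s,y)$ with $0<s<1$ and $y>0$. Among lattice points $z'$ with $\det(z,z')=-1$, take the one of largest height $s'\le1$. As $\vartheta$ varies, $s'$ is uniform on $(1-s,1]$.

A point with determinant $-j$, $j\ge1$, has the form $jz'+iz$. If its height is at most one, then $i\le0$, so its height is at most $js'$. The next ratio below $y/s$ among points of height in $(0,1]$ is therefore $y/s-1/(ss')$. Up to null sets, $z$ minimizes the absolute ratio exactly when $y<1/(2s')$. The case $y<0$ is symmetric, so the density of $\alpha_0/T$ is

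$$\frac6{\pi^2}\cdot\frac1s\int_{1-s}^1\frac{ds'}{s'}=-\frac6{\pi^2}\,\frac{\log(1-s)}s.$$

On the unit square, $1-F(sT)=(1-s)(1-\kappa s)$. Under the density above, $s$ has mean $6/\pi^2$ and $s(1-s)$ has mean $3/(2\pi^2)$. Hence $\mathbb EY=1-6/\pi^2-3\kappa/(2\pi^2)$, and bounded convergence proves (c). □

### 4.6 Discussion

On $\Xi_M$, the continuous problem is indifferent between keeping mass and moving it in direction $u$. For a generic $u$, the grid breaks this indifference at order $k^{-2m/(m-1)}$. That is negligible for the optimal value, but it decides which scenarios are effective. In the newsvendor of Example 1 with $\theta_1=\theta_2=0.9$ and a generic direction $(\pi_1,\pi_2)$, the effective fraction has lower limit $0.19$. Its upper limit tends to one as $\rho\downarrow0$.

The lower bounds on $\iota_k$ apply to cost-based tests. A test that knows how the costs depend on $x$ can do better, as Lemma 4 shows. The nonconvergence of $e_k$ concerns the true effective scenarios and does not depend on any test.

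In the tables of [13], the tied set has up to 94 scenarios for the fully enumerated problem APL1P and at most two for the sampled problem 20TERM. Repeated difference vectors are a possible explanation, although our theorems do not apply directly to those instances.

## 5 Comparison between DRO-W and DRO-TV

Under the total variation distance, every tied scenario has cost $\max_jh_j(x^*)-\lambda^*$. If all $a_l$ are nonzero, these scenarios lie on at most $L$ hyperplanes. The indeterminate fraction for DRO-TV on our grids is therefore $O(1/k)$. The example from the introduction shows that DRO-W already behaves differently on a grid of moderate size.

**Example 2.** Let $\Omega=\{0,0.01,\dots,1\}^2$, $\mathcal X=[0,1]$, and $h(x,\xi)=\pi\xi_1+\xi_2$. All costs are distinct, so DRO-TV has a unique worst-case distribution and no indeterminate scenario.

For DRO-W, put $v=(22,7)/100$. We have $|7/22-1/\pi|<1.3\times10^{-4}$, and every other fraction with denominator at most 100 differs from $7/22$ by at least $1/2200$. Thus $v$ gives the unique grid direction closest to $(\pi,1)$.

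At $\lambda=\langle(\pi,1),v\rangle/|v|$, the destinations of $\xi$ are the points $\xi+jv\in\Omega$ with $j\ge0$. Hence $\Omega_N(\lambda)$ is empty, $|\Omega_M(\lambda)|=79\cdot94=7426$, $B^-(\lambda)=0$, and

$$B^+(\lambda)=\frac{|v|}{10201}\sum_{j=1}^4(101-22j)(101-7j)>0.365.$$

For every tied scenario, the sum in (5) is $|v|/10201<10^{-4}$. By (3) and Proposition 1, all 7426 tied scenarios are indeterminate whenever $10^{-4}\le\rho\le0.36$.

The optimal multiplier is unique throughout this range, so the complete classification in [13, Corollary 1] never applies. Each tied scenario is ineffective on its own. Forbidding all of them lowers the optimal value, because a plan that uses only the above destinations and avoids every tied scenario spends $B^+(\lambda)>\rho$.

## 6 Conclusion and Future Research

The conditions of [13] can be sharpened to an optimal cost-based test. On grids, and under A1–A3, even this test fails for almost every direction of the critical slope: along a subsequence, it misses almost all scenarios in a region of positive volume. In the same setting, the fraction of effective scenarios has no limit. A theory of effective scenarios for continuous DRO-W therefore cannot, in general, be obtained by taking limits of grid discretizations.

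Our analysis leaves out the endpoint budgets $r\in\{0,r_{\max}\}$ and the degenerate cases excluded by A2. Other open questions are rates of convergence in Theorem 4, explicit limit laws for $m\ge3$, and product scenario sets with unevenly spaced coordinates.
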